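\documentclass[12pt]{article}

\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\NP}{\mathcal{P}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\WNC}{\mathrm{WNC}}
\newcommand{\WCC}{\mathrm{WCC}}
\newcommand{\SNC}{\mathrm{SNC}}
\newcommand{\SCC}{\mathrm{SCC}}
\newcommand{\SNLP}{\mathrm{SNLP}}
\newcommand{\SCLP}{\mathrm{SCLP}}

\begin{document}

\title{Stochastic and Worst-case Condition Numbers\\ by Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the bounds of Cheung and Zhou relating
stochastic to worst-case condition numbers and first-order losses of
precision of a differentiable map, both norm-wise and component-wise.
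The lower bounds come from comparing a random linear form with a
Gaussian variable of the same variance. The constants are at least as
good as the original ones, and the Berry--Esseen theorem is not needed.
\end{abstract}

\section{Introduction}
Let $f:\R^m\to\R^n$ be a differentiable map sending the input of a
computational problem to its output, and let $J$ be its Jacobian matrix
at the input $x$. We use $\|\cdot\|$ for the Euclidean norm and its
operator norm, and $x'\sim\mathcal S$ for a uniform random point of
$\mathcal S$. Perturbed inputs lie in the ball or the box
\begin{align*}
\NP(x,\delta)&=\{x':\ \|x'-x\|\le\delta\|x\|\},\\
\CP(x,\delta)&=\{x':\ |x_i'-x_i|\le\delta|x_i|\text{ for all }i\}.
\end{align*}
The {\bf worst-case} and {\bf stochastic} condition numbers, first
{\bf norm-wise} and then {\bf component-wise}, are
\begin{align*}
\WNC(x)&=\lim_{\delta\to0}\ \sup_{x'\in\NP(x,\delta)}
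 \frac{\|f(x')-f(x)\|}{\delta\|f(x)\|},\\
\SNC(x)&=\lim_{\delta\to0}\ \underset{x'\sim\NP(x,\delta)}{\E}
 \frac{\|f(x')-f(x)\|}{\delta\|f(x)\|},\\
\WCC_j(x)&=\lim_{\delta\to0}\ \sup_{x'\in\CP(x,\delta)}
 \frac{|f_j(x')-f_j(x)|}{\delta|f_j(x)|},\\
\SCC_j(x)&=\lim_{\delta\to0}\ \underset{x'\sim\CP(x,\delta)}{\E}
 \frac{|f_j(x')-f_j(x)|}{\delta|f_j(x)|}.
\end{align*}
So that their ratios make sense, norm-wise statements assume that $f(x)$
and $\WNC(x)$ are nonzero, and component-wise statements assume that
$f_j(x)$ and $\WCC_j(x)$ are nonzero.

With $\log$ taken to base $2$, the numbers $\log\WNC(x)$ and
$\log\WCC_j(x)$ count the bits that a small input error can destroy. The
corresponding averages are the (first-order) {\bf stochastic losses of
precision}
\begin{align*}
\SNLP(x)&=\underset{x'\sim\NP(x,\delta)}{\E}
 \log\frac{\|J(x'-x)\|}{\delta\|f(x)\|},\\
\SCLP_j(x)&=\underset{x'\sim\CP(x,\delta)}{\E}
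 \log\frac{|(J(x'-x))_j|}{\delta|f_j(x)|},
\end{align*}
which do not depend on $\delta$. These are the quantities estimated in
the proofs of Cheung and Zhou \cite{CZ}. They are introduced there as
limits, a point to which we return in Proposition \ref{limit}.

Our aim is a simple proof of the two main theorems of \cite{CZ}. The
first concerns norm-wise perturbations.

\begin{theorem}[Cheung and Zhou]\label{main1}
Let $f:\R^m\to\R^n$ be differentiable and $k=\min\{m,n\}$. Then
\[
\frac1{e\sqrt m}\le\frac{\SNC(x)}{\WNC(x)}\le\sqrt{\frac{k}{m+2}},
\]
\[
-\frac{\log m}{2}-\log e\le\SNLP(x)-\log\WNC(x)
\le\frac{\log k-\log(m+2)}{2}.
\]
\end{theorem}

Averages over perturbations were studied earlier for linear systems in
\cite{WWWS} and for matrix perturbation theory in \cite{S}. The proof in
\cite{CZ} starts from the density of a random angle, solves two
recurrences for trigonometric integrals, and estimates the resulting
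sums according to the parity of $m$. We use instead the classical fact
that a Gaussian vector is a random multiple of a uniform point of the
ball, followed by Jensen's inequality. This is close to the method of
Armentano \cite{A}, who passes to Gaussian vectors to compute moments
for perturbations uniform on a sphere.

The same fact gives the exact values found in \cite{CZ} for a scalar
output. We state them in terms of $\Gamma$ and $\psi=\Gamma'/\Gamma$,
which covers both parities at once. Section \ref{s1} proves them and
Theorem \ref{main1}; the theorem does not rely on them.

\begin{corollary}[Cheung and Zhou]\label{co1}
If $f:\R^m\to\R$ is differentiable, then
\[
\frac{\SNC(x)}{\WNC(x)}
=\frac{\Gamma(\frac{m+2}2)}{\sqrt\pi\,\Gamma(\frac{m+3}2)},\qquad
\frac{\SNLP(x)-\log\WNC(x)}{\log e}
=\frac{\psi(\frac12)-\psi(\frac{m+2}2)}2.
\]
\end{corollary}

The second theorem, proved in Section \ref{s2}, concerns component-wise
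perturbations.

\begin{theorem}[Cheung and Zhou]\label{main2}
Let $f:\R^m\to\R^n$ be differentiable, $m>1$, and
$\varepsilon_m=(2+2\ln m)/\sqrt{m-1}$. Then
\[
\frac{e^{-(1+\varepsilon_m)}}{\sqrt{3(m-1)}}
<\frac{\SCC_j(x)}{\WCC_j(x)}\le\frac12,
\]
\[
-\frac{\log(3(m-1))}2-(1+\varepsilon_m)\log e
<\SCLP_j(x)-\log\WCC_j(x)\le-1.
\]
\end{theorem}

\noindent{\bf Note:} Our proof gives the larger lower bounds
$1/(e\sqrt{3m})$ and $-\log(e\sqrt{3m})$, for every $m\ge1$.

\medskip
The difficulty in Theorem \ref{main2} is to bound $\E\ln|a^Tu|$ from
below for $u\sim[-1,1]^m$. In \cite{CZ} this takes a reduction to equal
coefficients quoted from \cite{WWWS}, the Berry--Esseen theorem with a
numerical constant, and three further lemmas to handle the singularity
of the logarithm. Lemma \ref{cube} replaces all of these by two
pointwise bounds on $\sin y/y$.

Two other routes to this lower bound can be drawn from the literature.
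One is the sharp Khinchin inequality for uniform variables of Chasapis,
Gurushankar and Tkocz \cite{CGT} (see also \cite{CKT}). As the exponent
tends to $0$, it gives Lemma \ref{cube} without the term $1/\pi$. So the
inequality in that lemma is not new, and what we offer is its short
proof. The other route is to bound the density of $a^Tu$ by Ball's cube
slicing theorem \cite{B}, for which Tang and Tkocz have recently found
elementary proofs. Their intermediate ``bridge'' inequality would
already suffice. It is obtained by lifting to sums of random vectors on
the $2$-sphere \cite{TT1}, or from a flux identity and the unimodality
of convolutions \cite{TT2}.

We need neither a sharp constant nor a density bound. We express the
logarithmic moment through the characteristic function, as Haagerup
\cite{Ha} did for power moments, and use estimates of a kind familiar
from cube slicing \cite{He,B}. The saving comes from the weight $dt/t$
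in the formula for the logarithm. Against this weight the decay of a
single factor $\sin t/t$ is integrable, so one argument covers every
vector $a$.

Finally, \cite{CZ} defines the losses of precision with $f(x')-f(x)$ in
place of $J(x'-x)$, lets $\delta\to0$, and drops the Taylor remainder
inside the logarithm. That step needs a hypothesis, which we supply in
Section \ref{s3}.

\begin{proposition}\label{limit}
If the derivative of $f$ is continuous at $x$, then
\begin{align*}
\lim_{\delta\to0}\ \underset{x'\sim\NP(x,\delta)}{\E}
 \log\frac{\|f(x')-f(x)\|}{\delta\|f(x)\|}&=\SNLP(x),\\
\lim_{\delta\to0}\ \underset{x'\sim\CP(x,\delta)}{\E}
 \log\frac{|f_j(x')-f_j(x)|}{\delta|f_j(x)|}&=\SCLP_j(x).
\end{align*}
If $f$ is only differentiable, both limits can be $-\infty$.
\end{proposition}

\noindent{\bf Note:} Thus all the results above hold with the limit
definitions when the derivative is continuous at $x$. Under
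differentiability alone, the lower bounds on loss of precision are true
in the first-order form and can be false for the limits. The bounds on
condition numbers are unaffected.

\section{Proof of Corollary \ref{co1} and Theorem \ref{main1}}\label{s1}
Throughout, $Z$ is a standard normal variable and $\gamma$ is Euler's
constant. Differentiating
$\E|Z|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$ at $p=0$, with
$\psi(\frac12)=-\gamma-2\ln2$, gives the standard value
\[
\E\ln|Z|=-c,\qquad c=\frac{\gamma+\ln2}2<0.64.
\]

Let $B^m$ be the unit ball and write $x'=x+\delta\|x\|u$ with
$u\sim B^m$. As $\delta\to0$, the quotient $(f(x')-f(x))/\delta$ tends
to $\|x\|Ju$ uniformly in $u$. Hence $\WNC(x)=\|x\|\,\|J\|/\|f(x)\|$,
and with $R=\|Ju\|/\|J\|$,
\begin{equation}\label{red}
\frac{\SNC(x)}{\WNC(x)}=\E R,\qquad \SNLP(x)-\log\WNC(x)=\E\log R.
\end{equation}
Also $\E\|u\|^2=\int_0^1mr^{m+1}\,dr=m/(m+2)$, so by symmetry
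\begin{equation}\label{cov}
\E\,uu^T=\frac{I}{m+2}.
\end{equation}

\begin{lemma}\label{ball}
If $u\sim B^m$, then $\E\ln|u_1|\ge-\frac12\ln(m+2)-c$.
\end{lemma}
\begin{proof}
The identity
\begin{equation}\label{mix}
e^{-\|z\|^2/2}=\int_0^\infty\mathbf 1_{\{\|z\|\le r\}}\,re^{-r^2/2}\,dr
\end{equation}
shows that the standard Gaussian law on $\R^m$ is a mixture of uniform
laws on balls centered at $0$. So $Z$ has the law of $\rho u_1$ for some
random $\rho>0$ independent of $u$. By (\ref{cov}), $\E\rho^2=m+2$.
Jensen's inequality gives
\[
-c=\E\ln\rho+\E\ln|u_1|\le\tfrac12\ln(m+2)+\E\ln|u_1|.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{co1}}
\begin{proof}
When $n=1$, rotation invariance shows that $R$ has the law of $|u_1|$.
By (\ref{mix}), the density of $\rho$ is proportional to
$r^{m+1}e^{-r^2/2}$. So for $p>-1$,
\[
\E R^p=\frac{\E|Z|^p}{\E\rho^p}
=\frac{\Gamma(\frac{p+1}2)\,\Gamma(\frac{m+2}2)}
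{\sqrt\pi\,\Gamma(\frac{m+2+p}2)}.
\]
By (\ref{red}), the two formulas are the value at $p=1$ and the
derivative at $p=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
\begin{proof}
By (\ref{red}) and Jensen's inequality $\E\ln R\le\ln\E R$, all four
bounds follow from
\[
\E R\le\sqrt{\frac k{m+2}}\qquad\text{and}\qquad
\E\ln R\ge-1-\tfrac12\ln m.
\]
The first holds by (\ref{cov}), because $J$ has rank at most $k$:
\[
(\E R)^2\le\E R^2=\frac{\operatorname{tr}(J^TJ)}{(m+2)\|J\|^2}
\le\frac k{m+2}.
\]
For the second, choose a unit vector $w$ with $\|J^Tw\|=\|J\|$. Then
$R\ge|w^TJu|/\|J\|$, which has the law of $|u_1|$. If $m=1$, then
$\E\ln|u_1|=\int_0^1\ln t\,dt=-1$. If $m\ge2$, then $m+2\le2m$, and
Lemma \ref{ball} together with $\frac12\ln2<0.35$ gives
\[
\E\ln|u_1|\ge-\tfrac12\ln m-\tfrac12\ln2-c>-1-\tfrac12\ln m.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main2}}\label{s2}
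Lemma \ref{ball} says that a coordinate of the ball has at least the
mean logarithm of a Gaussian variable of the same variance. For a linear
form on the cube we prove the same up to $1/\pi$.

\begin{lemma}\label{cube}
If $u\sim[-1,1]^m$ and $a\in\R^m$ is nonzero, then
\[
\E\ln|a^Tu|\ge\ln\frac{\|a\|}{\sqrt3}-c-\frac1\pi.
\]
\end{lemma}
\begin{proof}
Scale $a$ so that $\max_i|a_i|=1$, and put $X=a^Tu$ and
$Y=\|a\|Z/\sqrt3$. Reading $\sin0/0$ as $1$, we have
\[
\E\cos tX=\prod_{i=1}^m\frac{\sin a_it}{a_it},\qquad
\E\cos tY=\prod_{i=1}^me^{-a_i^2t^2/6}>0.
\]
For $|y|\le\pi$, Euler's product gives
\[
0\le\frac{\sin y}y=\prod_{l\ge1}\Big(1-\frac{y^2}{\pi^2l^2}\Big)
\le e^{-y^2/6}.
\]
So $\E\cos tX\le\E\cos tY$ for $0<t\le\pi$. For $t>\pi$, keeping only a
factor with $|a_i|=1$ gives $|\E\cos tX|\le1/t$.

For $s>0$ and real $y$,
\[
\ln\sqrt{s^2+y^2}-\ln s=\int_0^\infty e^{-st}\,\frac{1-\cos ty}t\,dt,
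\]
since both sides vanish at $y=0$ and have $y$-derivative $y/(s^2+y^2)$.
The integrand is nonnegative, so we may substitute $Y$ or $X$ for $y$
and take expectations under the integral. Both results are finite, and
their difference is
\begin{align*}
\E\ln\sqrt{s^2+Y^2}-\E\ln\sqrt{s^2+X^2}
&=\int_0^\infty e^{-st}\,\frac{\E\cos tX-\E\cos tY}t\,dt\\
&\le\int_\pi^\infty\frac{dt}{t^2}=\frac1\pi.
\end{align*}
As $s\downarrow0$, monotone convergence gives
$\E\ln|X|\ge\E\ln|Y|-1/\pi$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
\begin{proof}
Write $x_i'=x_i(1+\delta u_i)$ with $u\sim[-1,1]^m$. Put $a_i=J_{ji}x_i$
and $\|a\|_1=\sum_i|a_i|$. The quotient $(f_j(x')-f_j(x))/\delta$ tends
to $a^Tu$ uniformly in $u$. Hence $\WCC_j(x)=\|a\|_1/|f_j(x)|$, and with
$R=|a^Tu|/\|a\|_1$,
\[
\frac{\SCC_j(x)}{\WCC_j(x)}=\E R,\qquad
\SCLP_j(x)-\log\WCC_j(x)=\E\log R.
\]
As before, it suffices to bound $\E R$ from above and $\E\ln R$ from
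below. Since $\E|u_i|=\frac12$, the triangle inequality gives
$\E R\le\frac12$. Since $\|a\|_1\le\sqrt m\,\|a\|$ and $1/\pi<0.32$,
Lemma \ref{cube} gives
\[
\E\ln R\ge-\tfrac12\ln(3m)-c-\frac1\pi>-1-\tfrac12\ln(3m).
\]
This proves the note after the theorem. For $m>1$ the right side exceeds
$-1-\varepsilon_m-\frac12\ln(3(m-1))$, because
$\frac12\ln\frac m{m-1}\le\frac1{2(m-1)}<\varepsilon_m$.
\end{proof}

\section{Proof of Proposition \ref{limit}}\label{s3}
\begin{proof}
Let $K$ be $B^m$ or $[-1,1]^m$, and let $F_\delta(u)$, $u\in K$, be the
difference quotient of Section \ref{s1} or Section \ref{s2}
respectively. It tends uniformly to $Au$, where $A=\|x\|J$ or $A=a^T$ is
nonzero. We must show that $\E\ln\|F_\delta(u)\|\to\E\ln\|Au\|$ for
$u\sim K$.

Fix an entry $A_{li}\ne0$. By continuity of the derivative at $x$, for
all small $\delta$ we have $|\partial_i(F_\delta)_l|\ge|A_{li}|/2$ on
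$K$. By the mean value theorem, every chord of $K$ parallel to the $i$th
axis then meets $\{\|F_\delta\|\le t\}$ in a set of diameter at most
$4t/|A_{li}|$. Fubini's theorem gives
$\Prob(\|F_\delta(u)\|\le t)\le Ct$, with $C$ independent of $t$ and
$\delta$. So for small $\delta$ the variables $\ln\|F_\delta(u)\|$ have
a common exponential bound on their lower tails, as well as a common
upper bound. They are therefore uniformly integrable. They converge
almost surely to $\ln\|Au\|$, so their expectations converge.

For the last assertion, take a smooth $\chi:\R\to[0,1]$ equal to $0$ on
$[-1,1]$ and to $1$ outside $[-2,2]$. Let $x=(1,1)$ and
\[
f(1+s,1+t)=1+s\,\chi(s/t^2)\quad(t\ne0),\qquad f(1+s,1)=1+s.
\]
This function is smooth away from $x$, and
$|f(1+s,1+t)-1-s|\le2t^2$. So it is differentiable everywhere, with
$J=(1,0)$. But it equals $f(x)$ on the cusp $|s|\le t^2$, which has
positive area in every neighborhood of $x$. Both expectations in the
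proposition are thus $-\infty$ for every $\delta>0$.
\end{proof}

\end{document}
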